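# QS-AKL: Optimal Regret in Online Decentralized Kernel Learning with a Horizon-Independent Number of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $N$ agents on a connected graph, each learning a kernel predictor from a stream of $T$ i.i.d. samples. The QC-ODKLA algorithm of Xu, Wang, Chen and Tian comes with an $\mathcal O(\sqrt T)$ regret bound, but the only bound on its communication is linear in $T$. We show that the total communication need not grow with $T$ at all. For any convex Lipschitz loss and all sufficiently large $T$, our algorithm QS-AKL has expected network regret $\mathcal O(N^{1/2+2^{-K-1}}\sqrt T)$ with $2K+1$ broadcasts per agent, each of a length independent of $T$. Thus $\mathcal O(\log\log N)$ broadcasts give the centralized rate $\mathcal O(\sqrt{NT})$. The result covers random features and the exact function space of every continuous kernel on a compact domain. We prove that the dependence on $K$ is optimal. We also prove a dichotomy: a bounded number of bits suffices if the feature vectors form a totally bounded set, and otherwise large networks with a fixed transmission schedule need $\Omega(T)$ bits.

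**Index Terms.** Decentralized online kernel learning, quantization, communication censoring, regret, lower bounds.

## I. Introduction

Agents that observe data from a common source can learn faster together than alone. With convex Lipschitz losses, $N$ isolated agents incur a total regret of order $N\sqrt T$, while one learner that sees all the samples incurs order $\sqrt{NT}$. In sensor and robotic networks the cost of closing this gap is mainly communication.

For kernel models, random feature (RF) mapping [2] lets agents exchange parameter vectors of fixed length instead of raw data [3]. Xu, Wang, Chen and Tian [1] combine it with linearized ADMM, quantization and censoring. Their main theorem gives $\mathcal O(\sqrt T)$ regret, with a factor that depends on the graph, the quantizer and the censoring threshold. It does not bound the number of transmissions, and its comparator is restricted to the RF space.

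Much of the related theory concerns adversarial losses, with event-triggered [4] or compressed communication. Yang et al. [5] recently obtained nearly optimal regret in the compressed model, with a message in every slot. If each agent is charged only for its own adversarial losses, collaboration does not help in the worst case [6].

For stochastic data it does help. Mini-batching [7] and periodic averaging [8] reach the centralized rate for smooth losses, with a number of rounds polynomial in $T$. Two results are closest to ours. Salgia et al. [9] use $\mathcal O(d\log(NT))$ bits per agent for smooth, strongly convex losses in dimension $d$, and leave general convex losses and communication lower bounds open. For finite-armed bandits, Wang et al. [10] transmit a horizon-independent number of scalars, each of logarithmic length. In all these works the number of bits grows with $T$.

Such growth may seem unavoidable, because describing a predictor with excess risk $1/\sqrt{NT}$ takes order $\log T$ bits. We avoid it by never transmitting an accurate predictor. The agents share one coarse point, which we call the *anchor*. They then tell each other only how their sampling errors at the anchor differ. Our contributions are as follows.

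- We develop **Q**uantized and **S**cheduled **A**nchored **K**ernel **L**earning (QS-AKL). It attains expected regret $\mathcal O(\sqrt{NT})$ with a number of bits independent of $T$. The regret constant does not depend on the graph or the number of features, and neither smoothness nor strong convexity is needed. An $\mathcal O(\sqrt T)$ bound still holds for every data sequence.
- We show that the minimax regret with $K$ exchanges has order $N^{1/2+2^{-K-1}}\sqrt T$, uniformly in $K$. The lower bound allows any censoring rule and messages of any length.
- We characterize the kernels for which a bounded number of bits suffices. For the Gaussian kernel on a cube, we determine this number up to a factor $\log\log N$ on graphs of bounded degree.

Sections II and III describe the model and the problem. Section IV develops the algorithm, and Section V states the guarantees. Section VI evaluates them for specific kernels, and Section VII concludes. The longer proofs are in the appendices.

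**Notation.** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Hilbert norm and inner product. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Ties between minimizers are broken by minimum norm.

## II. Preliminaries

### A. Network and communication models

**Network model.** There are $N\ge2$ agents on a connected undirected graph. They know a spanning tree rooted at agent 1.

**Communication model.** In slot $t$, agent $i$ first broadcasts a packet to its neighbors or stays silent. It then chooses a predictor $\theta_{i,t}$ and observes a sample. Its actions may depend on its earlier samples, on what it has heard, and on private or shared random seeds.

Consider the slots in which some neighbor of an agent broadcasts. The agent's *number of exchanges* is the least number of intervals, each of at most $\sqrt T$ consecutive slots, that cover them. It is at most the number of packets the agent hears. An algorithm has a *fixed schedule* if the slots and lengths of all packets are set in advance.

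### B. Feature mapping

Let $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ maps $\mathcal X$ into the unit ball of a separable real Hilbert space $\mathcal H$. This includes the RF map of [1], for which $\mathcal H=\mathbb R^{2L}$. It also includes the exact map $\phi(x)=\kappa(x,\cdot)$ into the reproducing kernel Hilbert space (RKHS).

For $\gamma>0$, let $m(\gamma)$ be the least positive dimension of a subspace $V$ with $\sup_x\operatorname{dist}(\phi(x),V)\le\gamma$. We call $\phi$ *compact* if $\phi(\mathcal X)$ is totally bounded. In that case $m(\gamma)<\infty$ for every $\gamma$. RF maps are compact, with $m(\gamma)\le2L$. The exact map of a continuous kernel on a compact metric space is also compact.

We call $\phi$ *$(M,\tau)$-rich* if some $M$ inputs have a kernel matrix with smallest eigenvalue at least $\tau^2$. Any vector of $M$ values with Euclidean norm at most $\tau$ is then interpolated at these inputs by some $\langle\theta,\phi(\cdot)\rangle$ with $\|\theta\|\le1$.

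## III. Problem Statement

Agent $i$ observes $\xi_{i,t}=(x_{i,t},y_{i,t})$ in slot $t$ and pays $\mathcal L_{i,t}(\theta_{i,t})$, where
$$\mathcal L_{i,t}(\theta)=\ell(\langle\theta,\phi(x_{i,t})\rangle,y_{i,t})+\mu\|\theta\|^2,\qquad\mu\ge0 .$$
The coefficient $\mu$ is $\lambda/N$ in [1]. With $\Theta=\{\theta:\|\theta\|\le C_\theta\}$, the network regret is
$$\mathcal R(T)=\sum_{t=1}^T\sum_{i=1}^N\mathcal L_{i,t}(\theta_{i,t})-\min_{\theta\in\Theta}\sum_{t=1}^T\sum_{i=1}^N\mathcal L_{i,t}(\theta).\tag{1}$$
This is the regret of [1], where the minimizer is assumed to lie in $\Theta$. For the RF map, Theorem V.4 of [1] states
$$\mathcal R(T)\le\Big(\sqrt NC_\theta+\frac{C_{\mathcal L}}{\sigma_{\max}^2(\mathbf S_-)}+\sigma^2_{\max}(\mathbf S_-)\,\zeta\Big)\mathcal O(\sqrt T).\tag{2}$$
Here $C_{\mathcal L}$ bounds the gradients, $\mathbf S_-$ is the signed incidence matrix, and $\zeta$ measures the quantization and censoring errors. With $b$ bits per coordinate, an agent may send up to $2LbT$ bits.

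Although [1] assumes i.i.d. data, the analysis of (2) does not use this. For arbitrary data, no bound that is uniform in $\mu$ can be of smaller order than $N\sqrt T$, since all agents may receive the same stream. Hence (2) does not establish the centralized rate. Our goal is to attain that rate with as little communication as possible.

## IV. Algorithm Development

We first describe a single exchange, then quantize it and schedule its repetitions. Throughout, $\phi$ is compact. We rescale $\theta$ and the costs so that $C_\theta=C_{\mathcal L}=1$ (see Assumption V.1).

### A. AKL: anchored kernel learning

Define
$$\begin{gathered}m_0=m(N^{-1/2}),\qquad H=m_0\ln(eNm_0),\qquad r=\frac1{NH},\\ m=m(r),\qquad\Lambda=Nm,\qquad B=m\lceil6\log_2\Lambda\rceil .\end{gathered}\tag{3}$$
None of these quantities depends on $T$. They satisfy $m_0\le m$, $m_0\le H\le B$ and $1/r\le(Nm_0)^2\le\Lambda^2$. Fix a subspace $V$ attaining $m(r)$, with orthogonal projector $P$, and identify it with $\mathbb R^m$ through an orthonormal basis.

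Extend $\ell(\cdot,y)$ from $[-1,1]$ to a convex function on $\mathbb R$ with the same Lipschitz constant. Its Moreau envelope is
$$\ell_r(u,y)=\min_{u'}\Big\{\ell(u',y)+\frac{(u-u')^2}{2r}\Big\}.$$
The envelope is convex, keeps the Lipschitz constant, has a $(1/r)$-Lipschitz derivative $\ell_r'$, and satisfies $\ell-r/2\le\ell_r\le\ell$.

**The anchor.** Using its first $n_1$ samples, agent 1 computes a minimizer $\tilde a$ over $\Theta\cap V$ of
$$\hat S(\theta)=\frac1{n_1}\sum_{t=1}^{n_1}\ell_r(\langle\theta,\phi(x_{1,t})\rangle,y_{1,t})+\mu\|\theta\|^2 .$$
It rounds each coordinate toward zero to a multiple of $r^2/\sqrt m$. The result is the anchor $a\in\Theta\cap V$, and $\|a-\tilde a\|\le r^2$. Each coordinate takes at most $2\sqrt m\Lambda^4+1\le\Lambda^6$ values, so $a$ fits in $B$ bits.

**The correction.** Put $z(\xi)=\ell_r'(\langle a,\phi(x)\rangle,y)\,\phi(x)$. For an exchange with sample size $n$, agent $i$ forms
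$$g_i=\frac1n\sum_{t=n_1+1}^{n_1+n}z(\xi_{i,t}),\qquad\hat F_i=\frac1n\sum_{t=n_1+1}^{n_1+n}\mathcal L_{i,t}.$$
Let $\bar g=\frac1N\sum_ig_i$. Given an estimate $c_i$ of $\bar g-g_i$, the agent computes
$$v_i=\arg\min_{\theta\in\Theta}\big\{\hat F_i(\theta)+\langle c_i,\theta\rangle\big\}.\tag{4}$$

The correction pools the sampling error of the tangent to $\ell_r$ at the anchor. What remains is the sampling error of the residual
$$\Psi(\theta,\xi)=\ell(\langle\theta,\phi(x)\rangle,y)-\ell_r(\langle a,\phi(x)\rangle,y)-\langle z(\xi),\theta-a\rangle .\tag{5}$$
This residual is bounded and nonnegative, so its variance is small wherever its mean is small. We show that at near-optimal $\theta$ its mean is of order $r$. That is enough to gain a factor $\sqrt N$, however large $n$ is.

### B. QS-AKL: quantized and scheduled AKL

**Quantization.** We need $\bar g$ to accuracy $1/\sqrt{Nn}$, and each agent already knows it to accuracy $1/\sqrt n$. It is therefore enough to send low-order digits. Let $\Delta=(\Lambda n)^{-1/2}$, and round each coordinate of $Pg_i/\Delta$ to the nearest integer to get $\mathbf b_i\in\mathbb Z^m$. The agents add these vectors modulo $\Lambda^2$ up the tree and pass the total $\mathbf b$ back down. Each packet fits in $B$ bits. Agent $i$ sets
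$$c_i=\frac\Delta N\,[\mathbf b-N\mathbf b_i],\tag{6}$$
where $[\cdot]$ reduces each coordinate modulo $\Lambda^2$ into $[-\Lambda^2/2,\Lambda^2/2)$.

**Schedule.** Given $K\ge1$, set
$$\rho=N^{2^{-K-1}},\qquad\alpha_k=4^{k-K-1}\rho^2N^{-2^{1-k}},\qquad n_k=\lceil\alpha_kT\rceil\quad(1\le k\le K+1).\tag{7}$$
The $\alpha_k$ increase, with $\alpha_K\le1/4$ and $\alpha_{K+1}=1$.

> **Algorithm 1: QS-AKL (at agent $i$)**
>
> 1. Run local online gradient descent throughout: $w_{i,1}=0$ and $w_{i,t+1}=\operatorname{Proj}_\Theta\big(w_{i,t}-\partial\mathcal L_{i,t}(w_{i,t})/\sqrt t\big)$.
> 2. For $k=1,\dots,K$, start exchange $k$ after slot $n_1+n_k$. If $k=1$, first pass the anchor down the tree. Compute (6) and (4) with $n=n_k$, and call the result $v_i^{(k)}$. Stay silent outside these exchanges.
> 3. Set $v_{i,t}=w_{i,t}$ for $t\le3n_1$, and $v_{i,t}=v_i^{(k)}$ for $3n_k<t\le\min\{3n_{k+1},T\}$.
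> 4. Play $\theta_{i,t}=v_{i,t}$ up to and including the first slot $t$ in which
> $$A_{i,t}=\sum_{s\le t}\big(\mathcal L_{i,s}(v_{i,s})-\mathcal L_{i,s}(w_{i,s})\big)$$
> exceeds $\Gamma=4\sqrt{T\ln N}$. Afterwards play $w_{i,t}$, but continue to take part in the exchanges.

An exchange consists of at most three sweeps of the tree, so it lasts at most $3N$ slots.

**Remark 1.** Several ingredients are known. Gradient-corrected local objectives appear in [11], [12], where the analysis relies on smoothness and curvature. Modulo quantization with side information is used in [13], [14]. A silent initial phase appears in [10], doubly exponential time grids in [15], [16], and protection by a worst-case learner in [17]. The new step is that one coarse, smoothed anchor makes a single correction statistically optimal without any curvature (Lemma V.4). This is what removes $T$ from the packet length.

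## V. Regret Analysis

We use two assumptions.

**Assumption V.1.** For every $y$, the loss $\ell(\cdot,y)$ is convex and $G$-Lipschitz on $[-C_\theta,C_\theta]$. We set $C_{\mathcal L}=G+2\mu C_\theta$.

**Assumption V.2.** The samples $\xi_{i,t}$ are independent, with a common unknown law $p$.

The first covers the hinge, logistic and absolute losses, and the square loss with bounded labels. The second is the data model of [1].

Subtracting $\ell(0,y)$ changes neither the algorithm nor the regret, so we may take the costs to be bounded. Let $F=\mathbb E\mathcal L_{i,t}$, let $\theta^\circ$ minimize $F$ over $\Theta$, and put $F^\circ=F(\theta^\circ)$. Let $g$ be the mean of $z(\xi)$ over a fresh sample, given $a$.

The next two lemmas use both assumptions and the normalization $C_\theta=C_{\mathcal L}=1$. The first bounds the error of the quantized correction, including any wrap-around in (6).

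**Lemma V.3.** For every $i$, $\ \mathbb E\|c_i-(g-g_i)\|\le11/\sqrt{Nn}$.

*Proof.* Condition on $a$, which is independent of the samples used in $g_1,\dots,g_N$. Let $\tilde c_i=\frac\Delta N(\sum_j\mathbf b_j-N\mathbf b_i)$, without reduction. Rounding gives
$$\|\tilde c_i-P(\bar g-g_i)\|\le\sqrt m\,\Delta=1/\sqrt{Nn}.$$
Since $\|z\|\le1$, we have $\mathbb E\|\bar g-g_i\|^2\le(1-1/N)/n$, and hence $\mathbb E\|\tilde c_i\|^2\le2/n$.

Every integer $u$ satisfies $|[u]-u|\le4u^2/\Lambda^2$. Indeed, the left side is zero if $|u|<\Lambda^2/2$ and at most $2|u|$ otherwise. Summing over coordinates,
$$\mathbb E\|c_i-\tilde c_i\|\le\frac{4N\,\mathbb E\|\tilde c_i\|^2}{\Delta\Lambda^2}\le\frac{8N}{\Lambda^{3/2}\sqrt n}\le\frac8{\sqrt{Nn}}.$$
Next, $\mathbb E\|P(\bar g-g)\|\le1/\sqrt{Nn}$. Finally, $\|(I-P)z\|\le r$ gives $\mathbb E\|(I-P)(g-g_i)\|\le r/\sqrt n\le1/\sqrt{Nn}$. Adding the four errors proves the claim. ∎

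**Lemma V.4.** If $n\ge n_1\ge N^2B^3$, then the predictor (4) satisfies $\mathbb EF(v_i)-F^\circ\lesssim1/\sqrt{Nn}$ for every $i$.

*Proof.* See Appendix A. ∎

One exchange thus gives every agent the accuracy of the pooled sample. This leads to the main result.

**Theorem V.5.** Let Assumption V.1 hold, let $\phi$ be compact, and let $B$ be given by (3). Let $K\ge1$ and $T\ge4^KN^3B^3$. On any connected graph, QS-AKL has the following properties.

(a) It has a fixed schedule with $K$ exchanges. Each agent broadcasts at most $2K+1$ packets of at most $B$ bits.

(b) For every data sequence, $\mathcal R(T)\le11\,C_\theta C_{\mathcal L}N\sqrt{T\ln N}$.

(c) Under Assumption V.2,
$$\mathbb E\mathcal R(T)\lesssim C_\theta C_{\mathcal L}\,N^{1/2+2^{-K-1}}\sqrt T.\tag{8}$$

In particular, $K=\lceil\log_2\log_2(2N)\rceil$ gives $\mathbb E\mathcal R(T)\lesssim C_\theta C_{\mathcal L}\sqrt{NT}$.

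*Proof.* See Appendix B. ∎

**Remark 2.** Unlike (2), the bound (8) has no graph or quantization term, and the comparator may range over a ball of the exact RKHS. The communication falls from as many as $2LbT$ bits to at most $(2K+1)B$ bits per agent. In return, the horizon must be known and long, and each agent stores its samples and solves $K$ convex programs. The local computation is therefore heavier than in [1].

We now turn to lower bounds. They hold on every graph, for $C_\theta=1$, $\mu=0$ and $\ell(u,y)=|u-y|$ with $y\in[-1,1]$, under Assumption V.2. Optimality thus refers to bounds that are uniform in $\mu$. For fixed $\mu>0$, strong convexity permits logarithmic regret.

**Theorem V.6.** Let $K\ge0$ and $T\ge N^2$, and let $\phi$ be $(16(K+1)(K+2),\tau)$-rich. Consider any algorithm whose expected number of exchanges, averaged over the agents, is at most $K$ for every $p$. Then for some $p$,
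$$\mathbb E\mathcal R(T)\gtrsim\tau N^{1/2+2^{-K-1}}\sqrt T.$$
With unrestricted communication, $\mathbb E\mathcal R(T)\gtrsim\tau\sqrt{NT}$ still holds for some $p$.

*Proof.* See Appendix C. ∎

**Theorem V.7.** Let $\phi$ be $(M,\tau)$-rich and $T\ge4M$. Consider a fixed-schedule algorithm in which the total number of bits heard by an agent, averaged over the agents, is $\bar B$. Then for some $p$,
$$\mathbb E\mathcal R(T)\ge\frac{\tau}{100}\,N\sqrt T\;4^{-\bar B/M}.$$

*Proof.* See Appendix D. ∎

**Corollary V.8.** If $\phi$ is compact, then for every $N$ and all large $T$, expected regret $\mathcal O(\sqrt{NT})$ is attainable with a fixed schedule and a number of bits independent of $T$.

If $\phi$ is not compact, then for every $C$ there is an $N_0$ such that the following holds for all $N\ge N_0$ and $T\ge4$. Every fixed-schedule algorithm with $\mathbb E\mathcal R(T)\le C\sqrt{NT}$ for all $p$ has $\bar B\ge\lfloor T/4\rfloor$.

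*Proof.* The first part is Theorem V.5. For the second, there are $\gamma>0$ and feature vectors $\phi_1,\phi_2,\dots$ at pairwise distance at least $\gamma$. Passing to a subsequence, assume that they converge weakly to some $\phi_\infty$. All but at most one are at distance at least $\gamma/2$ from $\phi_\infty$. Their projections $\phi_j'$ onto $\phi_\infty^\perp$ therefore converge weakly to zero and eventually have norm at least $\gamma/3$.

For any $M$, we can choose inductively $M$ such projections with pairwise inner products at most $\gamma^2/(18M)$ in absolute value. By Gershgorin's theorem, their Gram matrix has smallest eigenvalue at least $\tau^2=\gamma^2/18$. The Gram matrix of the corresponding $\phi_j$ dominates it. So $\phi$ is $(M,\tau)$-rich for every $M$.

Theorem V.7 with $M=\lfloor T/4\rfloor$ gives $4^{\bar B/M}\ge\tau\sqrt N/(100C)$. This is at least 4 when $N\ge(400C/\tau)^2$. ∎

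**Remark 3.** The fixed schedule in Theorem V.7 is needed because timing carries information. A $B$-bit packet can be replaced by a single pulse in one of $2^B$ slots. The regret analysis is unchanged once $n_1\ge3N2^B$, and each agent then sends only $2K+1$ pulses. Theorem V.6 does cover such schemes.

## VI. Examples

**Finitely many features.** For the RF map of [1], $m\le2L$ on any input domain. Hence $\mathcal O(L\log(NL)\log\log N)$ bits per agent give regret $\mathcal O(\sqrt{NT})$. The linear kernel on the unit ball of $\mathbb R^{2L}$ is $(2L,1)$-rich. For this kernel, Theorems V.5 and V.6 match up to an absolute constant whenever $2L\ge16(K+1)(K+2)$.

**Gaussian kernel.** Let $\kappa(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$ on $[0,1]^d$. Constants in this example depend on $d$ and $\sigma$. We use the Taylor features [18]
$$\phi_\nu(x)=e^{-\|x\|^2/(2\sigma^2)}\frac{x^\nu}{\sigma^{|\nu|}\sqrt{\nu!}},\qquad\nu\in\mathbb Z_{\ge0}^d.$$
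Dropping those with $|\nu|\ge k$ leaves at most $k^d$ coordinates, with squared error at most $(d/\sigma^2)^k/k!$. Thus $m(\gamma)=\mathcal O\big((\ln\gamma^{-1}/\ln\ln\gamma^{-1})^d\big)$, and
$$B=\mathcal O(E_N),\qquad E_N=\frac{(\ln N)^{d+1}}{(\ln\ln N)^d}.$$

For the lower bounds, take the grid $\{1/k,\dots,1\}^d$. When $d=1$, the first $k$ features on this grid form a Vandermonde matrix, up to diagonal factors of size at least $e^{-\mathcal O(k\ln2k)}$. The inverse Vandermonde matrix consists of coefficients of Lagrange polynomials, each at most $(2k)^k$ in absolute value. For general $d$, the kernel matrix is a Kronecker power of the one-dimensional one. So $\phi$ is $(k^d,e^{-\mathcal O(k\ln2k)})$-rich.

Choose $k$ to be a small multiple of $\ln N/\ln\ln N$, so that $\tau\ge N^{-1/8}$. By Theorem V.7, even regret $\mathcal O(N^{3/4}\sqrt T)$ requires $\bar B=\Omega(E_N)$. On graphs of bounded degree, QS-AKL attains that regret with $\bar B=\mathcal O(E_N)$, and attains $\mathcal O(\sqrt{NT})$ with $\bar B=\mathcal O(E_N\ln\ln N)$.

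Choosing instead $k=16(K+1)(K+2)$ in Theorem V.6 shows that regret $\mathcal O(\sqrt{NT})$ forces $2^{-K-1}\ln N=\mathcal O(k\ln2k)$. Hence $(1+o(1))\log_2\ln N$ exchanges are necessary and sufficient.

## VII. Conclusion

For i.i.d. streams and compact feature maps, the centralized regret rate is attainable with a total communication that does not depend on the horizon. For long horizons, we determined the tradeoff between regret and exchanges up to absolute constants, and showed that compactness is necessary. Two questions remain open: whether the factor $\log\log N$ in the total number of bits can be removed, and what the tradeoff is for horizons below $4^KN^3B^3$.

## Appendix A: Proof of Lemma V.4

For $n$ i.i.d. samples, write $Df=\frac1n\sum_tf(\xi_t)-\mathbb Ef(\xi)$. Let $W=\frac1n\sum_t\epsilon_t\phi(x_t)$, with independent uniform signs $\epsilon_t$. We use three standard facts [19], [20].

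**(F1) Symmetrization and contraction.** If $\psi(\cdot,\xi)$ is $C_\psi$-Lipschitz, $q\in\Theta$ and $\Theta'\subseteq\Theta$, then
$$\mathbb E\sup_{\theta\in\Theta'}\big|D[\psi(\langle\theta,\phi\rangle,\xi)-\psi(\langle q,\phi\rangle,\xi)]\big|\le4C_\psi\,\mathbb E\sup_{\theta\in\Theta'}|\langle\theta-q,W\rangle|.$$

**(F2) Talagrand's inequality.** Let $Y=\sup_f|Df|$ over a separable class with $|f|\le b$ and $\mathbb Ef^2\le s^2$. For every $u\ge1$, with probability at least $1-e^{-u}$,
$$Y\lesssim\mathbb EY+s\sqrt{u/n}+bu/n.$$

**(F3) Bounded differences.** Suppose each of $J$ functions of the sample changes by at most $2/n$ when one sample is replaced. Then their expected maximum exceeds their largest expectation by at most $\sqrt{2\ln J/n}$.

The first step shows that the anchor is nearly stationary. Let $S(\theta)=\mathbb E\hat S(\theta)$ for fixed $\theta$, and put
$$\delta=\max_{\theta\in\Theta}\langle\nabla S(a),a-\theta\rangle .$$

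**Lemma A.1.** If $n_1\ge N^2B^3$, then $\mathbb E\delta\le12r$.

*Proof.* On $\Theta$, the gradient $\nabla\hat S$ has norm at most 1 and is $(2/r)$-Lipschitz. For $v\in\Theta\cap V$, optimality of $\tilde a$ gives $\langle\nabla\hat S(\tilde a),\tilde a-v\rangle\le0$. Hence
$$\langle\nabla\hat S(a),a-v\rangle\le\langle\nabla\hat S(a)-\nabla\hat S(\tilde a),a-v\rangle+\langle\nabla\hat S(\tilde a),a-\tilde a\rangle\le4r+r^2\le5r.$$
Let $\omega$ be the maximum of $\|\nabla\hat S-\nabla S\|$ over the at most $2^B$ possible anchors. At a fixed point, this norm has expectation at most $1/\sqrt{n_1}$. By (F3),
$$\mathbb E\omega\le\frac{1+\sqrt{2B}}{\sqrt{n_1}}\le\frac3{NB}\le3r.$$
Since $a\in V$, we also have $\|(I-P)\nabla S(a)\|\le r$. Taking $v=P\theta$ gives $\delta\le5r+2\omega+r$. ∎

The second step bounds the deviations of a nonnegative function relative to its mean. It follows the local Rademacher method of [21].

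**Lemma A.2.** Let $\psi(\cdot,\xi):[-1,1]\to[0,5]$ be convex and 2-Lipschitz. Put $\Psi_\theta(\xi)=\psi(\langle\theta,\phi(x)\rangle,\xi)$ and $\bar\Psi(\theta)=\mathbb E\Psi_\theta$. If $\varepsilon=H\sqrt{N/n}\le1$, then
$$Z=\sup_{\theta\in\Theta}\big\{|D\Psi_\theta|-\varepsilon\bar\Psi(\theta)\big\}\qquad\text{satisfies}\qquad\mathbb EZ\lesssim\frac1{\sqrt{Nn}}.$$

*Proof.* Work in an eigenbasis of $\mathbb E[\phi\otimes\phi]$, with eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\cdots$. Directions in its null space play no role. The top $m_0$ eigenvectors minimize the mean squared projection error, so
$$\sum_{j>m_0}\lambda_j\le1/N.\tag{9}$$
Write $|v|_p^2=\mathbb E\langle v,\phi\rangle^2=\sum_j\lambda_jv_j^2$ and $\eta=(NH)^{-1/2}$.

*Covering.* Let $\mathcal J=\{j:\lambda_j>\eta^2\}$. The map $\theta\mapsto(\sqrt{\lambda_j}\,\theta_j)_{j\in\mathcal J}$ sends $\Theta$ onto an ellipsoid whose semi-axes all exceed $\eta$. By comparing volumes, a maximal $\eta$-separated subset of this ellipsoid has at most $\prod_{j\in\mathcal J}(3\sqrt{\lambda_j}/\eta)$ points.

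Use $3/\eta\le(eNm_0)^2$ for $j\le m_0$. For $j>m_0$, use (9) and the inequality $\ln(3u)\le2u^2$ for $u\ge1$. The logarithm of the product is then at most
$$2H+\frac{2}{N\eta^2}=4H.$$
The preimages of the closed $\eta$-balls around these points cover $\Theta$ by at most $e^{4H}$ closed convex cells. Two points of one cell satisfy
$$|\theta-\theta'|_p^2\le4\eta^2+\eta^2\|\theta-\theta'\|^2\le9\eta^2 .$$

In each cell $\mathcal C$, choose a minimizer $q_{\mathcal C}$ of $\bar\Psi$. Then $Z\le Z_1+\max_{\mathcal C}Y_{\mathcal C}$, where
$$Z_1=\max_{\mathcal C}\big\{|D\Psi_{q_{\mathcal C}}|-\varepsilon\bar\Psi(q_{\mathcal C})\big\},\qquad Y_{\mathcal C}=\sup_{\theta\in\mathcal C}|D(\Psi_\theta-\Psi_{q_{\mathcal C}})|.$$

*The chosen points.* If $X\in[0,5]$ and $s=\pm\varepsilon/5$, then $e^{sX}\le1+sX+5s^2X$. Consequently, for fixed $q$,
$$\mathbb E\exp\Big(\frac{n\varepsilon}5\big(\pm D\Psi_q-\varepsilon\bar\Psi(q)\big)\Big)\le1.$$
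Summing over signs and cells and applying Jensen's inequality,
$$\mathbb EZ_1\le\frac{5(4H+\ln2)}{n\varepsilon}\le\frac{25}{\sqrt{Nn}}.$$

*Within a cell.* For $\theta\in\mathcal C$, the Cauchy–Schwarz inequality gives
$$|\langle\theta-q_{\mathcal C},W\rangle|\le3\eta\Big(\sum_{j\le m_0,\ \lambda_j>0}W_j^2/\lambda_j\Big)^{1/2}+2\Big(\sum_{j>m_0}W_j^2\Big)^{1/2}.$$
Since $\mathbb EW_j^2=\lambda_j/n$ and $m_0\le H$, the right side has expectation at most $5/\sqrt{Nn}$. By (F1), $\mathbb EY_{\mathcal C}\le40/\sqrt{Nn}$.

Now apply (F2) with $b=5$, $s=6\eta$ and $u=4H+u'$. A union bound over the cells and integration over $u'\ge0$ give
$$\mathbb E\max_{\mathcal C}Y_{\mathcal C}\lesssim\frac1{\sqrt{Nn}}+\eta\sqrt{\frac Hn}+\frac Hn=\frac{2+\varepsilon}{\sqrt{Nn}}.\qquad∎$$

*Proof of Lemma V.4.* Condition on $a$. The residual (5) has the form required in Lemma A.2. It is nonnegative because $\ell\ge\ell_r$ and $\ell_r$ is convex. It is at most $2+r/2+2\le5$, and it is convex and 2-Lipschitz in the prediction. Also, $n\ge N^2B^3$ gives $\varepsilon\le(NB)^{-1/2}\le1/2$.

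Since $\nabla S(a)=g+2\mu a$ and $S(a)\ge F^\circ-r/2$,
$$\bar\Psi(\theta)=F(\theta)-S(a)-\langle\nabla S(a),\theta-a\rangle-\mu\|\theta-a\|^2\le F(\theta)-F^\circ+\frac r2+\delta.\tag{10}$$
Let $D$ refer to the $n$ samples in $\hat F_i$. Up to a term independent of $\theta$, the objective in (4) equals
$$F(\theta)+D\Psi_\theta+\langle c_i-(g-g_i),\theta\rangle.$$
Compare its values at $v_i$ and $\theta^\circ$, and use $|D\Psi_\theta|\le Z+\varepsilon\bar\Psi(\theta)$ and (10) at both points. With $X=F(v_i)-F^\circ$, this gives
$$X\le\varepsilon X+\varepsilon(r+2\delta)+2Z+2\|c_i-(g-g_i)\|.$$
Now $\varepsilon\le1/2$ and $\varepsilon r=1/\sqrt{Nn}$. Taking expectations and applying Lemmas A.1, A.2 and V.3 finishes the proof. ∎

## Appendix B: Proof of Theorem V.5

By scaling, assume $C_\theta=C_{\mathcal L}=1$.

**(a)** We have $\alpha_1=4^{-K}\rho^2/N$, so $n_1\ge N^2B^3\ge3N$. Exchange $k$ therefore ends by slot $3n_k$. It lasts at most $3N\le\sqrt T$ slots. An agent sends the anchor at most once, and at most two further packets per exchange.

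**(b)** The analysis of online gradient descent [22], with diameter 2 and step sizes $1/\sqrt t$, holds from any starting point. For all $s\le s'$ and $\theta\in\Theta$, it gives
$$\sum_{t=s}^{s'}\big(\mathcal L_{i,t}(w_{i,t})-\mathcal L_{i,t}(\theta)\big)\le2\sqrt{s'}+\sum_{t=s}^{s'}\frac1{2\sqrt t}\le3\sqrt{s'}.\tag{11}$$
Let $\hat t$ be the first slot with $A_{i,t}>\Gamma$, or $T$ if there is none. The agent's total cost exceeds that of $(w_{i,t})$ by $A_{i,\hat t}\le\Gamma+2$. Hence
$$\mathcal R(T)\le N(\Gamma+2+3\sqrt T)\le11N\sqrt{T\ln N}.$$

**(c)** Fix $i$, and let $\Pi=\sum_{t\le T}(F(v_{i,t})-F^\circ)\ge0$. From (7), $\alpha_{k+1}/\sqrt{\alpha_k}=2^{k-K+1}\rho$. Also $\alpha_kT\le n_k\le2\alpha_kT$. By (11) and Lemma V.4,
$$\mathbb E\Pi\lesssim\sqrt{n_1}+\sum_{k=1}^K\frac{n_{k+1}}{\sqrt{Nn_k}}\lesssim\rho\sqrt{\frac TN}\Big(2^{-K}+\sum_{k=1}^K2^{k-K}\Big)\lesssim\rho\sqrt{\frac TN}.\tag{12}$$

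Next we bound the cost of switching. Both $v_{i,t}$ and $w_{i,t}$ depend only on samples from before slot $t$. Therefore
$$M_t=A_{i,t}-\sum_{s\le t}\big(F(v_{i,s})-F(w_{i,s})\big)$$
is a martingale, and each increment lies conditionally in an interval of length 4. Moreover, $A_{i,t}\le M_t+\Pi$. The maximal Azuma–Hoeffding inequality and Markov's inequality give
$$\Pr(\hat t<T)\le e^{-\Gamma^2/(32T)}+\frac{2\mathbb E\Pi}\Gamma=\frac1{\sqrt N}+\frac{2\mathbb E\Pi}\Gamma.$$
The event $\{t>\hat t\}$ is determined before slot $t$. So (11) yields
$$\mathbb E\sum_{t>\hat t}\big(F(w_{i,t})-F^\circ\big)=\mathbb E\sum_{t>\hat t}\big(\mathcal L_{i,t}(w_{i,t})-\mathcal L_{i,t}(\theta^\circ)\big)\le3\sqrt T\,\Pr(\hat t<T)\le3\sqrt{\frac TN}+2\mathbb E\Pi.$$
Together with (12), this shows that the expected regret of the network against $\theta^\circ$ is $\lesssim\rho\sqrt{NT}$.

It remains to replace $\theta^\circ$ by the best point in hindsight. Since $F(\theta^\circ)\le F(\theta)$ on $\Theta$, applying (F1) to all $NT$ samples gives
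$$\mathbb E\sup_{\theta\in\Theta}\sum_{i,t}\big(\mathcal L_{i,t}(\theta^\circ)-\mathcal L_{i,t}(\theta)\big)\le8\sqrt{NT}.$$
This proves (8). For $K=\lceil\log_2\log_2(2N)\rceil$ we have $\rho\le\sqrt2$. ∎

## Appendix C: Proof of Theorem V.6

Every algorithm satisfies
$$\mathbb E\mathcal R(T)\ge\sum_{i,t}\mathbb E\big[F(\theta_{i,t})-F^\circ\big].\tag{13}$$
It suffices to bound the right side on average over a random choice of $p$. We hide $K+1$ learning problems at different time scales, each of which needs its own exchange.

**Time windows.** Let $\rho=N^{2^{-K-1}}$, and suppose first that $\rho\ge12$. Put $t_j=16^j\rho^{\,2-2^{j+1}}T$ for $0\le j\le K$, and $t_{K+1}=0$. Then $t_0=T$ and $t_K=16^K\rho^2T/N\ge144\sqrt T$. For $j<K$,
$$9\le\frac{t_j}{t_{j+1}}\le N,\qquad\frac{t_j}{\sqrt{t_{j+1}}}=4^{j-1}\rho\sqrt T.\tag{14}$$
Let $\mathcal W_j$ be the set of slots in $(t_{j+1},t_j/2]$, so $|\mathcal W_j|\ge t_j/4$. Different windows are more than $\sqrt T$ slots apart. Hence one exchange meets at most one window.

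**Distribution.** Split the $16(K+1)(K+2)$ inputs into groups $j=0,\dots,K$ of sizes $M_j=32(j+1)$. Group $j$ has total probability $\pi_j$, spread uniformly, where $\pi_j=2^{-j-1}$ for $j<K$ and $\pi_K=2^{-K}$. Set
$$\nu_j=Nt_{j+1}+t_j,\qquad q_j=\frac1{2\sqrt{\nu_j}},\qquad\beta_j=\tau\sqrt{\pi_j/M_j}.$$
Give each input an independent uniform sign $s$. At an input of group $j$, the label is $\pm1$ with probability $(1-q_j\pm q_js)/2$, and $\pm\beta_j$ with probability $q_j/2$ each.

A prediction $u\in[-1,1]$ at this input has risk
$$1-q_j+q_j\big(\max\{|u|,\beta_j\}-su\big).$$
This is minimized at $u=s\beta_j$. Since $\sum_jM_j\beta_j^2=\tau^2$, one $\theta\in\Theta$ attains all these minima at once. Call a prediction *wrong* if $su\le0$. A wrong prediction has excess risk at least $q_j\beta_j$. So a predictor that is wrong on at least a quarter of group $j$ has $F-F^\circ\ge\pi_jq_j\beta_j/4$.

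**A silent window is costly.** Fix an agent $i$ and a slot $t\in\mathcal W_j$. Let $\tilde\theta$ be the predictor that the agent would choose in slot $t$ if it heard nothing after time $t_{j+1}$. It is a function of the random seeds, of all samples up to time $t_{j+1}$, and of the agent's own samples up to time $t_j/2$. These are at most $\nu_j$ samples.

Consider the reference law in which the labels of group $j$ are generated with $s$ replaced by 0. Under it, $\tilde\theta$ is independent of the signs of that group. By Hoeffding's inequality, $\tilde\theta$ is then wrong on less than a quarter of the group with probability at most $e^{-M_j/8}$.

Under the reference law, the likelihood ratio of the true law has second moment at most
$$\Big(1+\frac{\pi_jq_j^2}{1-q_j}\Big)^{\nu_j}\le e^{1/2}.$$
By the Cauchy–Schwarz inequality, the same event has true probability at most $p_j=e^{1/4-2(j+1)}$. Note that $\sum_jp_j\le1/2$.

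Let $\mathcal E_{i,j}$ be the event that agent $i$ hears nothing during $\mathcal W_j$. On this event, $\theta_{i,t}=\tilde\theta$. Therefore
$$\sum_{t\in\mathcal W_j}\mathbb E\big[F(\theta_{i,t})-F^\circ\big]\ge\frac{|\mathcal W_j|\,q_j\pi_j\beta_j}4\,\max\{\Pr(\mathcal E_{i,j})-p_j,\,0\}.\tag{15}$$

**Summation.** For $j<K$, (14) gives $\nu_j\le2Nt_{j+1}$, and hence $|\mathcal W_j|q_j\gtrsim4^j\rho\sqrt{T/N}$. The same bound holds for $j=K$, because $\nu_K=t_K$. Also $\pi_j\beta_j\ge\tau4^{-j}/16$. The first factor in (15) is thus $\gtrsim\tau\rho\sqrt{T/N}$ for every $j$.

There are $K+1$ windows and on average at most $K$ exchanges, so $\sum_{i,j}\Pr(\mathcal E_{i,j})\ge N$. Summing (15) over $i$ and $j$ gives $\mathbb E\mathcal R(T)\gtrsim\tau\rho\sqrt{NT}$.

**Unrestricted communication.** Use a single group with $M_0=32$, $\pi_0=1$ and $\nu_0=NT$. Every $\theta_{i,t}$ depends on at most $\nu_0$ samples. By the same change of measure, it is wrong on at least a quarter of the group with probability at least $1/2$. Then (13) gives
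$$\mathbb E\mathcal R(T)\ge NTq_0\beta_0/8\gtrsim\tau\sqrt{NT}.$$
This also settles the case $\rho<12$. ∎

## Appendix D: Proof of Theorem V.7

We use the Shannon lower bound of rate–distortion theory [23]. Let the input be uniform on the $M$ points, and put $q=\sqrt{M/T}\le1/2$ and $\beta=\tau/\sqrt M$. Draw $s$ uniformly from $[-\frac12,\frac12]^M$. At input $l$, the label is $\pm1$ with probability $(1-q\pm qs_l)/2$. With the remaining probability $q$, it is uniform on $[-\beta,\beta]$.

For $|u|\le\beta$, the risk at input $l$ is
$$1-q-qs_lu+\frac{q(u^2+\beta^2)}{2\beta},$$
and beyond either end of this interval it increases with $|u|$. Its minimizer is $\beta s_l$, and one $\theta\in\Theta$ interpolates all these values. Let $\hat s_l$ be the prediction of $\theta_{i,t}$ at input $l$, divided by $\beta$ and clipped to $[-1,1]$. Then
$$F(\theta_{i,t})-F^\circ\ge\frac{q\beta}{2M}\|\hat s-s\|^2=\frac\tau{2M\sqrt T}\|\hat s-s\|^2.\tag{16}$$

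Let $O_i$ consist of the seeds, the $T$ samples of agent $i$, and the $B_i$ bits that it hears. The Kullback–Leibler divergence of one sample from its law at $s=0$ is at most the $\chi^2$-divergence, which is at most $q^2/2$. Since the schedule is fixed, the mutual information satisfies
$$I(s;O_i)\le Tq^2/2+B_i\ln2=M/2+B_i\ln2.$$
The vector $s$ has differential entropy zero, and Gaussian vectors maximize entropy for a given second moment. Hence
$$\frac1M\mathbb E\|\hat s-s\|^2\ge\frac{e^{-2I(s;O_i)/M}}{2\pi e}\ge\frac{4^{-B_i/M}}{2\pi e^2}.$$
Insert this into (16) and (13), and use the convexity of $u\mapsto4^{-u/M}$. Since $4\pi e^2<100$, the theorem follows. ∎
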